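# Data-based initialization under a Poincaré inequality needs nearly linear time and $d^{-1/2}$ score accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koehler, Lee and Vuong showed that Langevin diffusion started from a few samples of a smooth target on $\mathbb R^d$ mixes in time $O(\log d)$ under a log-Sobolev inequality. Under a Poincaré inequality their time bound is $O(d)$, and they need a score estimate with $L^2$ error $O(d^{-1/2})$. We show that both Poincaré bounds are optimal up to logarithms. We construct densities with Poincaré constant $O(1)$ and smoothness $O(\log^4 d)$ on which the exact diffusion needs time $\Omega(d/\log d)$, even from $e^{\Omega(d)}$ samples. The accuracy requirement is necessary for every algorithm: at score error $\operatorname{polylog}(d)/\sqrt d$, producing one new sample takes $e^{d/\operatorname{polylog}(d)}$ samples or score queries. The main tool is an embedding, built from a low-density parity-check code, of an expander with $e^{\Omega(d)}$ vertices into a well-conditioned density.

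## 1 Introduction

A simple recipe for generative modeling is to estimate the score $\nabla\ln\pi$ of the data distribution by a vector field $s$, choose a data point at random, and run
$$dX_t=s(X_t)\,dt+\sqrt2\,dW_t$$
from it. Koehler, Lee and Vuong [KLV24], improving on [KV23], analyzed this *data-based initialization* for mixtures of smooth distributions. After a mixing period $T$, the score error $\varepsilon_{\rm score}=\|s-\nabla\ln\pi\|_{L^2(\pi)}$ contributes $\sqrt T\,\varepsilon_{\rm score}$ to the total variation error.

Their value of $T$ is logarithmic in $d$ for log-Sobolev components and linear in $d$ for Poincaré components. The linear bound is the same as for a worst-case start, and one may suspect that it is loose. The familiar examples attaining it start far out in a tail, whereas a data point is already typical. Even if the diffusion is slow, a different algorithm might tolerate a dimension-free score error.

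**Our contribution.** We rule out both improvements, already for a single Poincaré component. The cost of sampling from data and an estimated score jumps from polynomial to nearly exponential at $\varepsilon_{\rm score}=\tilde\Theta(d^{-1/2})$. Data-based initialization therefore has essentially the best error tolerance of any efficient method.

### 1.1 Main results

A density $\pi$ is *$\beta$-smooth* if $\|\nabla^2\ln\pi\|\le\beta$ everywhere. Its Poincaré constant $C_{\rm P}(\pi)$ is the best constant in $\operatorname{Var}_\pi f\le C_{\rm P}\,\mathbb E_\pi|\nabla f|^2$. Fix a large absolute constant $C$ and a small one $c>0$. Let $\mathcal P_d$ be the set of positive $C^\infty$ densities on $\mathbb R^d$ that are $C\ln^4d$-smooth and have $C_{\rm P}\le C$.

**Theorem 1 (Mixing time).** *For every large $d$ there is $\pi\in\mathcal P_d$ with the following property. Let $\mu_T$ be the law at time $T$ of the exact Langevin diffusion started from the empirical measure of $M$ independent samples of $\pi$. If $M\le e^{cd}$ and $T\le cd/\ln d$, then*
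$$\mathbb E\,\mathrm{TV}(\mu_T,\pi)\ge1-o(1).$$

An *$(M,Q)$-sampler* is any randomized algorithm that receives independent $Y_1,\dots,Y_M\sim\pi$, evaluates a fixed vector field $s$ at up to $Q$ adaptively chosen points, and outputs $X$. Its computation is unrestricted. As in [KLV24], we condition on the data when measuring its *error*,
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(X\mid Y_1,\dots,Y_M),\pi\big).$$
Thus returning a data point does not succeed.

**Theorem 2 (All samplers).** *Suppose that either*

1. *$\varepsilon=\ln^7d/\sqrt d$ and $M,Q\le\exp(d/\ln^Cd)$, or*
2. *$\varepsilon=d^{-10}$, $M\le e^{cd}$ and $Q\le cd$.*

*Then every $(M,Q)$-sampler has error at least $\frac12-o(1)$ for some $\pi\in\mathcal P_d$ and some $s$ with $\varepsilon_{\rm score}\le\varepsilon$. Moreover, $s=\nabla\ln q$ for a $C\ln^4d$-smooth density $q$.*

**Remark 3 (Matching upper bounds).** On $\mathcal P_d$, the results of [KLV24, §5.2 and §5.4] give any small constant error from $O(1)$ samples in time $O(d\ln^4d)$. Their discretization uses $\operatorname{poly}(d)$ queries and tolerates score error of order $1/(\sqrt d\ln^2d)$. So Theorems 1 and 2(1) are sharp up to logarithmic factors. We have not optimized these factors, and we do not know whether smoothness $O(1)$ would suffice for our examples.

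**Remark 4 (Separations).** Score error of order $1/\sqrt{\ln d}$ is tolerable if the log-Sobolev constant is $O(1)$ [KLV24, §5.3]. It is also tolerable if the scores of all noised versions of $\pi$ are available to that accuracy [CLL23]. Each of these assumptions is therefore worth a factor $\tilde\Omega(\sqrt d)$ in accuracy.

### 1.2 Other related work

**Inexact vanilla scores.** Huang, Mohanty, Rajaraman and Wu [HMRW24] give another analysis of data-based initialization. The closest negative results are those of Cao, Chen, Sridharan and Wu [CCSW26] and of Gu, Tian, Yang and Zhu [GTYZ26]. The former show that Langevin dynamics with an $L^2$-accurate score can fail from a Gaussian start, or from samples on which the estimate depends. The latter prove impossibility for algorithms that receive only the inexact score. Fresh samples remove both obstructions. Our bounds hold with nearly exponentially many fresh samples.

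**Other lower bounds.** The Langevin lower bounds of [MFH+23] use atypical initializations. Zhou and Suzuki [ZS26] prove warm-start bounds for exact queries: $e^{\Omega(\log^{1/3}d)}$ for strongly log-concave targets, and linear in the condition number under a log-Sobolev inequality. For oracles that give noised scores, see [XP26, SAQ26] on query complexity and [GMRR26] on error accumulation. Risteski and Vuong [RV26] prove cryptographic hardness of generating new samples from Ising models.

**Ideas we borrow.** Quotients of the cube by the dual of a good code were used in metric embeddings by Khot and Naor [KN06]. Hiding signs behind noisy edge parities, which cannot be checked without finding cycles, follows the NoisyParities problem of [CKK+18]. Finding paths in sparse random subgraphs of the cube was studied in [ABOW05]. Section 4 uses the time-reversal argument of Lyons and Zheng [LZ88].

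### 1.3 Technical overview

A sparse expander on $N$ vertices has a constant spectral gap, yet its random walk needs about $\log N$ steps from every start. We want to realize one in $\mathbb R^d$ with $\log N\asymp d$. Placing a Gaussian at each vertex does not work: if adjacent centers are close, expansion forces most centers to be close.

We instead represent a vertex by a whole coset in $\{\pm1\}^n/H$, where $H$ is generated by sparse sign flips. Each generator gets a planar coordinate that moves around a ring, and one full turn performs the flip. The diffusion then moves quickly within a coset, and it changes coset only along narrow passages that we add. In this way we can realize expanding subgraphs of a Cayley graph of the quotient.

For Theorem 2, one further coordinate stores a random sign $\phi(v)$ at each vertex. The score estimate reveals only the products $\phi(u)\phi(v)$ along edges, and it gets a $\operatorname{polylog}(d)/d$ fraction of them wrong. A new sample lies $\Omega(d)$ edges away from all the data, so a single path does not determine its sign. We show that a sampler cannot find a second path.

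### 1.4 Organization

Section 2 collects analytic facts and builds the graphs. Section 3 constructs the target. Sections 4 and 5 prove Theorems 1 and 2.

## 2 Preliminaries

Throughout, $d$ is large and implicit constants are absolute. We identify $\mathbb C$ with $\mathbb R^2$, and measures with their densities.

### 2.1 Functional inequalities and derivatives

We use the following standard facts. The Poincaré constant of a product is the maximum over its factors. An $A$-Lipschitz map increases it by a factor of at most $A^2$. It is $1$ for the uniform law on the unit circle. It is $O(\mathbb E|X-\mathbb EX|^2)$ for a log-concave law [KLS95, Bob99].

Write $[f]=|\nabla f|^2+\|\nabla^2f\|$. Suppose $f=\int e^{-\Phi_a}dm(a)$, and let $\langle\cdot\rangle$ denote the average over $a$ with weights $e^{-\Phi_a}/f$. Then $\nabla\ln f=-\langle\nabla\Phi_a\rangle$ and $\nabla^2\ln f=\operatorname{Cov}(\nabla\Phi_a)-\langle\nabla^2\Phi_a\rangle$, so
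$$[\ln f]\le2\big\langle[\Phi_a]\big\rangle.\tag{1}$$
If each $f_k$ depends on $O(1)$ coordinates and each coordinate enters $O(1)$ of the $f_k$, then
$$\Big|\nabla\sum_kf_k\Big|^2\lesssim\sum_k|\nabla f_k|^2,\qquad\Big\|\nabla^2\sum_kf_k\Big\|\lesssim\max_k\|\nabla^2f_k\|.\tag{2}$$

### 2.2 A Cayley graph from a sparse code

Given $I_1,\dots,I_m\subseteq[n]$, let $H\le\{\pm1\}^n$ be generated by the sign flips on the sets $I_j$. Put $\Gamma=\{\pm1\}^n/H$ and $N=|\Gamma|$, and regard $\Gamma$ as a vector space over $\mathbb F_2$. Let $\gamma_i\in\Gamma$ be the flip of coordinate $i$. Let $\mathcal C$ be the $n$-regular Cayley multigraph with generators $\gamma_1,\dots,\gamma_n$.

**Lemma 5.** *There are $n=\Theta(d)$ and $m$ with $2(n+m+1)\le d$, and sets $I_j$ of size $O(1)$ covering each $i$ at most $O(1)$ times, such that the following hold for a constant $c_0>0$.*

*(a) $N\ge2^{n/4}$, and the $\gamma_i$ split into four linearly independent families.*

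*(b) $|\partial_{\mathcal C}S|\ge c_0n|S|$ whenever $|S|\le N/2$.*

*(c) Every nonempty $S\subseteq\Gamma$ spans at most $2|S|\log_2|S|$ edges.*

*(d) For $1\le j\le n$, the number of walks of length $j$ between two given vertices, possibly equal, is at most*
$$w_j:=4\min\{n^{j-1},\ (2n)^j(j/n)^{j/8}\}.$$

*Proof.* Let $n_0$ be the largest multiple of $6$ with $3n_0+2\le d$. By Gallager [Gal63], there is a binary $(n_0/2)\times n_0$ matrix with bounded row and column weights whose nonzero kernel vectors have weight at least $c_0n_0$.

For $J\subseteq[n_0]$, let $\operatorname{rk}J$ be the rank of the corresponding unit vectors modulo the row space. Choose $J$ to maximize $|J|/4-\operatorname{rk}J$. Comparison with the empty set gives $\operatorname{rk}J\le n_0/4$. Delete the columns in $J$. Let $n$ be the number of remaining columns, and let the $I_j$ be the supports of the rows.

(a) The space $\Gamma$ is the original quotient modulo the span of $J$. Hence $n\ge\dim\Gamma\ge n_0/4\ge n/4$. By maximality, every set $I$ of remaining generators has rank $\operatorname{rk}(I\cup J)-\operatorname{rk}J\ge|I|/4$. By the matroid partition theorem [Edm65], this is exactly the condition for a partition into four independent families.

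(b) The characters of $\Gamma$ are indexed by kernel vectors of the new matrix, and the Laplacian eigenvalue of a character is twice its weight. Deleting columns does not decrease the minimum nonzero weight. So the spectral gap is at least $2c_0n$, which gives (b).

(c) Each independent family generates a disjoint union of hypercubes. In such a graph, $S$ spans at most $\frac12|S|\log_2|S|$ edges, by the edge-isoperimetric inequality for the cube.

(d) The last generator of a walk is determined by the others up to four choices, which gives the first bound.

For the second, some $t=\lceil j/4\rceil$ steps use the same family. Choose the family, these positions and all the other steps, in at most $4\cdot2^jn^{j-t}$ ways. By independence, this determines which generators occur an odd number of times in the $t$ positions. Say there are $k$ of them. Place one copy of each, pair up the other positions, and choose a generator for each pair. This can be done in at most $t^k(tn)^{(t-k)/2}\le(tn)^{t/2}$ ways. Finally, $(t/n)^{t/2}\le(j/n)^{j/8}$. ∎

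Distances always refer to $\mathcal C$. A ball of radius $k$ has at most $\sum_{j\le k}\binom nj$ vertices. We can therefore fix an integer $r=\Theta(n)$ such that
$$\text{balls of radius }r+3\text{ have at most }2^{n/16}\le N^{1/4}\text{ vertices.}\tag{3}$$

### 2.3 A sparse random expander

Let $D=\lceil16\log_2n\rceil$, and partition $[n]$ into $D$ blocks with sizes in $[n/2D,2n/D]$. A *slot* is a pair consisting of a vertex, called its *owner*, and a block. Independently, each slot chooses a uniform $i$ from its block and selects the edge in direction $\gamma_i$ at its owner.

Let $G$ be the multigraph of these $ND$ edges. Each edge of $\mathcal C$ occurs at most twice in $G$, and all degrees lie in $[D,2n]$. We write $\operatorname{vol}$ for the sum of degrees.

**Lemma 6.** *With probability $1-o(1)$, we have $|\partial_GS|\gtrsim\operatorname{vol}_G(S)$ for all $S$ with $|S|\le N/2$.*

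*Proof.* Both sides add over the components of $G[S]$, so assume that $S$ is connected in $G$. Put $k=|S|$.

If $k<n$, Lemma 5(c) shows that $S$ spans at most $4k\log_2n\le Dk/4$ edges of $G$. Hence $|\partial_GS|\ge\operatorname{vol}_G(S)/2$.

For $k\ge n$, take a union bound over spanning trees. There are at most $N4^kn^{k-1}$ trees with $k$ vertices in $\mathcal C$, and $2^{k-1}$ ways to assign owners to the edges of each. An assignment is realized with probability at most $(2D/n)^{k-1}$.

Given this event, the other slots of $S$ remain independent. By Lemma 5(b), the expected number of them that select an edge leaving $S$ is at least $c_0Dk/2-k\ge c_0Dk/4$. By Chernoff's bound, the probability that some such $S$ has $|\partial_GS|<c_0Dk/8$ is at most
$$2^n\sum_{k\ge n}\big(16De^{-c_0D/32}\big)^k=o(1).$$
Every edge inside $S$ has its owner in $S$, so $\operatorname{vol}_G(S)\le2Dk+|\partial_GS|$. The claim follows. ∎

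By Cheeger's inequality, simple random walk on such a $G$ has spectral gap $\Omega(1)$. The same holds for $\mathcal C$.

## 3 Embedding an expander in a well-conditioned density

We work with points $X=(z,x,y)\in\mathbb C^m\times\mathbb C^n\times\mathbb C$. To reach dimension exactly $d$, append independent standard Gaussian coordinates to every density. They play no further role.

### 3.1 Construction

**Planar laws.** Let $L=C_0\ln n$ for a large constant $C_0$. Define $u(t)=0$ for $t\le\frac1{200}$, $u(t)=\infty$ for $t\ge\frac1{100}$, and
$$u(t)=\frac{e^{-1/(t-1/200)}}{1/100-t}$$
in between. Then $u$ is convex and nondecreasing, and $e^{-u}$ is $C^\infty$. Where $u$ is finite,
$$(u')^2\lesssim u(1+u)^3,\qquad u''\lesssim(1+u)^3.\tag{4}$$

Let $\mathcal N$ be the standard Gaussian density on $\mathbb R^2$. Let $\tau$ be the uniform law on the unit circle convolved with $N(0,I_2/L)$, and let $\rho(x)\propto e^{-L\sqrt{1+|x|^2}}$. Define compactly supported densities
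$$\bar\tau(z)\propto\tau(z)e^{-u(||z|-1|)},\qquad\bar\rho(x)\propto\rho(x)e^{-u(|x|)},\qquad\sigma(y)\propto e^{-u(|y|)}.$$
Truncating $\tau$ and $\rho$ removes mass $e^{-\Omega(L)}$. For large $C_0$ we thus have $\bar\tau\le(1+n^{-2})\tau$ and $\bar\rho\le(1+n^{-2})\rho$.

All these laws have Poincaré constant $O(1)$. Indeed, $\mathcal N,\rho,\bar\rho,\sigma$ are log-concave with bounded variance, and $\tau$ is a Lipschitz image of a circle times a Gaussian. The radial density of $\tau$ is proportional to $te^{-Lt^2/2}\int e^{Lt\cos\theta}d\theta$. Its second logarithmic derivative is
$$-t^{-2}-L+L^2\operatorname{Var}(\cos\theta)=-L+O(1)\qquad(0.99\le t\le1.01),$$
because $\cos\theta$ has variance $O(L^{-2})$ under the weight $e^{Lt\cos\theta}$. So $\bar\tau$ has a bounded log-concave radius and an independent uniform angle.

**A law for each point of the graph.** Orient the edges of $\mathcal C$ and give them length $1$. Write $(e,t)$, for $t\in[0,1]$, for the point moving from $e^-$ to $e^+$. This metric graph is the quotient by $H$ of the $1$-skeleton of $[-1,1]^n$, with cube edges rescaled to length $1$. No $\gamma_i$ is trivial, so each edge has $|H|$ lifts.

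Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. For a point $a$ of the skeleton, draw independent $\zeta_j\sim\tau$ and $\xi_i\sim\rho$, and set
$$z_j=\frac{\zeta_j^2}{|\zeta_j|},\qquad x_i=a_i\psi_i+\xi_i,\qquad\psi_i=\prod_{j:\,i\in I_j}\chi(|\zeta_j|)\frac{\zeta_j}{|\zeta_j|}.\tag{5}$$
Let $\mu_a$ be the law of $(z,x)$. Define $\bar\mu_a$ in the same way from $\bar\tau$ and $\bar\rho$, so that $\bar\mu_a\le2\mu_a$.

Replacing $\zeta_j$ by $-\zeta_j$ preserves $z$ and negates $\psi_i$ for $i\in I_j$. Hence $\mu_a$ and $\bar\mu_a$ depend only on the image of $a$ in $\mathcal C$. Given $z$, each $\zeta_j$ is uniform on its two possible values. For any fixed choice of these roots,
$$\mu_a(z,x)=\prod_j\tau(z_j)\cdot\frac1{|H|}\sum_{h\in H}\prod_i\rho(x_i-h_ia_i\psi_i),\tag{6}$$
and likewise for $\bar\mu_a$. Near any $z$, the roots can be chosen so that each $\psi_i$ is a smooth function of $O(1)$ coordinates, with first and second derivatives $O(1)$. The cutoff $\chi$ removes the singularity at $z_j=0$.

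**The target.** Let $c_+(t)=1$. Let $c_-(t)$ run at constant speed along the upper unit semicircle from $1$ to $-1$. Put $\lambda=\frac14\delta_0+\frac14\delta_1+\frac12\mathrm{Unif}[0,1]$. For an edge $e$ and signs $b,\ell$, define
$$\nu_e^{b,\ell}=\int\bar\mu_{(e,t)}\otimes\sigma\big(\cdot-b\,c_\ell(t)\big)\,d\lambda(t).$$
For $\phi:\Gamma\to\{\pm1\}$, write $\partial\phi(e)=\phi(e^-)\phi(e^+)$ and $\nu_e^\phi=\nu_e^{\phi(e^-),\partial\phi(e)}$. The center of $y$ is then
$$c_\phi(e,t)=\phi(e^-)\,c_{\partial\phi(e)}(t).$$
This is a $4$-Lipschitz function on $\mathcal C$ that equals $\phi$ at the vertices.

Let the *background* $B$ be the average of $\mu_{(e,t)}\otimes\mathcal N$ over a uniform edge $e$ of $\mathcal C$ and $t\sim\lambda$. It is positive and depends on neither $G$ nor $\phi$. With $\delta=n^{-21}$, our target is
$$\pi=\frac{\nu+\delta B}{1+\delta},\qquad\nu=\frac1{ND}\sum_{e\in G}\nu_e^\phi.$$

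**Theorem 7.** *If $G$ satisfies the conclusion of Lemma 6, then $\pi\in\mathcal P_d$ for every $\phi$.*

### 3.2 Decoding

**Lemma 8.** *(a) There is a constant $c_1>0$ with the following property. If a point of $\operatorname{supp}\bar\mu_a$ and a point of $\operatorname{supp}\bar\mu_{a'}$ differ by at most $c_1$ in every real coordinate, then $\operatorname{dist}(a,a')\le1/25$.*

*(b) There are measurable maps $v(X)\in\Gamma$ and $b(X)\in\{\pm1\}$, not depending on $G$ or $\phi$, such that on $\operatorname{supp}\nu_e^\phi$ the vertex $v(X)$ is an endpoint of $e$ and $b(X)=\phi(v(X))$. In particular, $\nu_e^\phi$ and $\nu_{e'}^{-\phi}$ have disjoint supports.*

*Proof.* (a) On these supports $|\psi_i|=1$. For any choice of roots, some lift of $a$ satisfies $|x_i-a_i\psi_i|\le0.01$ for all $i$. Choosing nearby roots at the two points gives lifts with
$$\|a-a'\|_\infty\le0.02+O(c_1)\le0.04.$$
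Each lift has at most one coordinate in $(-1,1)$. So they lie on equal or adjacent cube edges, and are joined by a skeleton path of Euclidean length at most $0.08$. Cube edges have Euclidean length $2$, which gives (a).

(b) Let $a(X)=(e(X),t)$ be the first point of $\mathcal C$, ordered by edge and then by $t$, with $(z,x)\in\operatorname{supp}\bar\mu_{a(X)}$. If there is none, define $v$ and $b$ arbitrarily. Otherwise let $v(X)$ be the endpoint of $e(X)$ nearer to $a(X)$.

For $X\in\operatorname{supp}\nu_e^\phi$, part (a) shows that $v(X)$ is an endpoint of $e$ and that
$$|y-c_\phi(a(X))|\le0.01+4/25<0.2.$$
Put $A=\{1,c_-(t)\}$ if $v(X)=e(X)^-$, and $A=\{1,-c_-(t)\}$ otherwise. Then $c_\phi(a(X))\in\phi(v(X))A$ and $\operatorname{dist}(A,-A)\ge\sqrt2$. So we may let $b(X)$ record which of $A$ and $-A$ is nearer to $y$. ∎

Under $\nu$, the vertex $v(X)$ is within distance $1$ of the owner of a uniform slot. By (3), every $R\subseteq\Gamma$ therefore satisfies
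$$\pi\{X:\operatorname{dist}(v(X),R)\le r\}\le\delta+|R|N^{-3/4}.\tag{7}$$

### 3.3 Smoothness

We compare all our densities with
$$P=\mathcal N(y)\prod_j\tau(z_j)\prod_ip_i,\qquad p_i=\tfrac12\big(\rho(x_i-\psi_i)+\rho(x_i+\psi_i)\big).$$

**Lemma 9.** *We have $\|\nabla^2\ln P\|\lesssim L^2$. Let $f=\delta B+\frac1{ND}\sum_k\nu_{e_k}^{b_k,\ell_k}$, where each edge of $\mathcal C$ occurs at most four times. Then $[\ln(f/P)]\lesssim L^4$ everywhere.*

*Proof.* For $|t|\le1$, the gradient and Hessian of $\ln\rho(x_i-t\psi_i)$ are $O(L)$. So $[\ln p_i]\lesssim L^2$ by (1). Also $\nabla^2\ln\tau=-LI+L^2\Sigma$, where $\Sigma$ is the covariance of a law on the unit circle. Now (2) gives the first claim.

Put $\Lambda_i(t)=\rho(x_i-t\psi_i)/p_i$. Then $|\ln\Lambda_i(t)|\lesssim L$ and $[\ln\Lambda_i(t)]\lesssim L^2$. Averaging (6) over all edges gives
$$\frac BP=\frac1n\sum_i\int\Lambda_i(2t-1)\,d\lambda(t)\ge\frac12,\tag{8}$$
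where the inequality comes from the atoms of $\lambda$.

Next, (6) and $N|H|=2^n$ give
$$\frac{\nu_e^{b,\ell}}{ND\,P}=\sum_{\text{lifts of }e}\int e^{-U_a-V_a}\,d\lambda(t).$$
Here $a$ is the lift of $(e,t)$, and
$$U_a=\sum_ju(||z_j|-1|)+\sum_iu(|x_i-a_i\psi_i|)+u(|y-bc_\ell(t)|),$$
$$e^{-V_a}=\frac{Z}{D\,\mathcal N(y)}\prod_i\frac{\Lambda_i(a_i)}2,$$
where $Z=\Theta(1)$ collects the normalizing constants. Terms with $U_a=\infty$ vanish together with their derivatives.

Suppose $U_a<\infty$. By (2) and (4), $[U_a]\lesssim(1+U_a)^4$. If $a_i=\pm1$, then
$$\frac{\Lambda_i(a_i)}2=\frac1{1+e^{-E_i}},\qquad E_i=\ln\frac{\rho(x_i-a_i\psi_i)}{\rho(x_i+a_i\psi_i)}\ge L.$$
The inequality holds because $|x_i-a_i\psi_i|\le0.01$ and $|x_i+a_i\psi_i|\ge1.99$. So the logarithm of this factor and its first two derivatives are $O(L^2e^{-L})=O(1/n)$. At most one $a_i$ differs from $\pm1$, and $|y|\le1.01$. Hence $|V_a|\lesssim L$ and $[V_a]\lesssim L^2$.

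Now apply (1) to $f/P$. The terms from (8) contribute $O(L^2)$. For a constant $C_1$, the terms with $U_a\le C_1L$ contribute $O(L^4)$.

It remains to treat $C_1L<U_a<\infty$. By the proof of Lemma 8(a), at a given point at most $2n$ cube edges contain an $a$ with $U_a<\infty$. Each occurs at most four times, and $f/P\ge\delta/2$. These terms therefore contribute at most
$$\frac{16n}{\delta}\,e^{O(L)}\sup_{U>C_1L}U^4e^{-U},$$
which is at most $1$ when $C_1$ is large. ∎

### 3.4 Proof of Theorem 7

Lemma 9 gives the smoothness bound. We prove the Poincaré inequality first for $\nu$ and $B$, and then for their mixture.

The map $(\zeta,\xi)\mapsto(z,x)$ in (5) is $O(1)$-Lipschitz, because its Jacobian has bounded entries and $O(1)$ nonzero entries in each row and column. So every component $\nu_a=\bar\mu_a\otimes\sigma(\cdot-c_\phi(a))$ has $C_{\rm P}=O(1)$.

For a test function $f$, put $\bar f(a)=\mathbb E_{\nu_a}f$. Fix the noise variables and move $a=(e,t)$ along an edge. Only one $x_i$ and $y$ move, at speeds at most $2$ and $4$. Thus $|\partial_t\bar f|^2\le20\,\mathbb E_{\nu_a}|\nabla f|^2$.

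Let $\operatorname{Var}_G$ be the variance under the degree-weighted law on vertices, and let $e$ be a uniform edge of $G$. By the spectral gap of $G$,
$$\operatorname{Var}_G\bar f\lesssim\mathbb E_e\big(\bar f(e^+)-\bar f(e^-)\big)^2\le\mathbb E_e\int_0^1|\partial_t\bar f|^2dt.$$
Comparing $\bar f(e,t)$ with $\bar f(e^-)$, and using $\lambda\ge\frac12\mathrm{Unif}[0,1]$, we get
$$\operatorname{Var}_{e,\,t\sim\lambda}\bar f\lesssim\operatorname{Var}_G\bar f+\mathbb E_e\int_0^1|\partial_t\bar f|^2dt\lesssim\mathbb E_\nu|\nabla f|^2.$$
The law of total variance gives $C_{\rm P}(\nu)=O(1)$. The same argument with $\mathcal C$ and $\mu_a\otimes\mathcal N$ gives $C_{\rm P}(B)=O(1)$.

Finally, let $\nu_*=\frac1N\sum_{v\in\Gamma}\nu_v$. Since $G$ has minimum degree at least $D$, we have $\nu\ge\nu_*/4$. Since $\bar\mu_v\le2\mu_v$ and $\sigma(\cdot\pm1)\lesssim\mathcal N$, we also have $B\gtrsim\nu_*$. Therefore
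$$(\mathbb E_\nu f-\mathbb E_Bf)^2\le2\,\mathbb E_{\nu_*}\big[(f-\mathbb E_\nu f)^2+(f-\mathbb E_Bf)^2\big]\lesssim\operatorname{Var}_\nu f+\operatorname{Var}_Bf.$$
It follows that
$$\operatorname{Var}_\pi f\le\operatorname{Var}_\nu f+\delta\operatorname{Var}_Bf+\delta(\mathbb E_\nu f-\mathbb E_Bf)^2\lesssim\operatorname{Var}_\nu f+\delta\operatorname{Var}_Bf\lesssim\mathbb E_\pi|\nabla f|^2.\qquad∎$$

## 4 Application: Langevin diffusion from data

*Proof of Theorem 1.* Take $\pi$ from Theorem 7, and let $(X_t)$ be its stationary Langevin diffusion. The reversed path has the same law, so
$$X_h-X_0=\int_0^h\nabla\ln\pi(X_t)\,dt+\sqrt2\,Z,\qquad X_0-X_h=\int_0^h\nabla\ln\pi(X_t)\,dt+\sqrt2\,Z',$$
where $Z$ and $Z'$ each have law $N(0,hI)$. Subtracting gives $X_h-X_0=(Z-Z')/\sqrt2$. So a given coordinate moves by more than $c_1$ with probability at most $4e^{-c_1^2/4h}$. This is at most $n^{-3}$ when $h\le c'/\ln n$, for a small constant $c'$.

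If $T\le cd/\ln d$, we can divide $[0,T]$ into at most $r$ such intervals. With probability $1-o(1)$, the process lies in $\operatorname{supp}\nu$ at every grid time and no coordinate increment exceeds $c_1$. Lemma 8(a) then gives
$$\operatorname{dist}(v(X_0),v(X_T))\le r/25+1\le r.$$

Let $\Omega$ be the set of $X$ such that $v(X)$ is within distance $r$ of some $v(Y_k)$. Each $Y_k$ has law $\pi$, so $\mathbb E\,\mu_T(\Omega)\ge1-o(1)$. For $M\le2^{n/16}$, (7) gives $\pi(\Omega)=o(1)$. ∎

## 5 Application: arbitrary samplers with an estimated score

### 5.1 The score estimate

Draw $G$ as in Section 2.3 and, independently, a uniform $\phi$. Put
$$\Delta=4D,\qquad g=\lfloor n/D^{72}\rfloor,\qquad p=D/n.$$
Obtain $G'$ from $G$ by deleting all edges at vertices of degree above $\Delta$. Obtain $\tilde G$ from $G'$ by deleting every edge that lies on a cycle of $G'$ of length at most $2g$. Two parallel edges count as a cycle.

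Give the edges of $\mathcal C$ independent signs $\eta_e$ with $\Pr(\eta_e=-1)=p$. Define the *labels* $\ell(e)=\eta_e\,\partial\phi(e)$, and set
$$s=\nabla\ln q,\qquad q\propto\delta B+\frac1{ND}\sum_{e\in\tilde G}\big(\nu_e^{+,\ell(e)}+\nu_e^{-,\ell(e)}\big).\tag{9}$$
By Lemma 9, $q$ is $O(L^4)$-smooth and $|s-\nabla\ln\pi|^2\lesssim L^4$ everywhere.

For $j\le2g$ we have $8D(j/n)^{1/8}\le D^{-7}$. So Lemma 5(d) gives
$$w_j(4D/n)^j\le4\big(8D(j/n)^{1/8}\big)^j\le4D^{-7j}.\tag{10}$$

**Lemma 10.** *With probability $1-o(1)$, we have $\varepsilon_{\rm score}^2\lesssim\ln^{13}d/d$.*

*Proof.* Call an edge of $G$ *faulty* if it is missing from $\tilde G$ or has $\eta_e=-1$. We bound the expected number of each kind.

The number of slots of other vertices that select an edge at a given vertex is a sum of independent indicators with mean $D$. So its degree exceeds $\Delta$ with probability at most $e^{-D}$. This accounts for at most $2nNe^{-D}\le N/n$ edges in expectation. The noise accounts for $ND^2/n$.

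A given closed walk of length $j$ is realized by $j$ distinct slots with probability at most $(4D/n)^j$. For $j\le8$, the first bound in Lemma 5(d) gives $w_j(4D/n)^j\lesssim D^8/n$. For $8<j\le2g$, keeping eight factors of the middle expression in (10) gives
$$w_j(4D/n)^j\lesssim D^8\,(j/n)\,D^{-7(j-8)}.$$
So short cycles account for at most $N\sum_{j\le2g}jw_j(4D/n)^j\lesssim ND^8/n$ edges in expectation.

By Markov's inequality, with probability $1-o(1)$ at most a $D^8/n$ fraction of the $ND$ edges are faulty. Call $e\in G$ *clean* if no faulty edge shares an endpoint with it. The endpoints of a nonfaulty edge have degree at most $\Delta$, so each faulty edge touches at most $2\Delta$ nonfaulty edges. Thus all but an $O(D^9/n)$ fraction of the edges are clean.

Let $e$ be clean, and consider the open set $\{\nu_e^\phi>0\}$. By Lemma 8(a), only edges $e'$ sharing an endpoint with $e$ contribute to $\nu$ or $q$ there. Each contributes $\nu_{e'}^\phi+\nu_{e'}^{-\phi}$ to the sum in (9), and the second term vanishes by Lemma 8(b). So $q$ is a constant multiple of $\pi$ on this set, and $s$ is exact there. Hence $\varepsilon_{\rm score}^2\lesssim L^4(\delta+D^9/n)$. ∎

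### 5.2 The sampler sees a forest

Generate the data as follows. Choose $M$ independent uniform slots, and let $e_1,\dots,e_M$ be the edges they select. Draw $Y_k$ from $\nu_{e_k}^\phi$ with probability $1/(1+\delta)$, and from $B$ otherwise. Let $R$ be the set of endpoints of the $e_k$. The data are then a function of the $e_k$, of $\phi|_R$, and of independent auxiliary randomness.

By Lemma 8(a), $s(X)$ is determined by the edges of $\tilde G$ at the two endpoints of $e(X)$, together with their labels. We say that a query at $X$ *reads* these edges. If $e(X)$ is undefined, then $s(X)=\nabla\ln B(X)$ and nothing is read. Let $F$ be the set of all edges of $\mathcal C$ that are read, excluding $e_1,\dots,e_M$.

**Lemma 11.** *Suppose $M,Q\le2^g$. With probability $1-o(1)$, $F$ is a forest and each of its trees contains at most one vertex of $R$.*

*Proof.* Fix $\phi$, $\eta$, the chosen slots, the auxiliary randomness and the sampler's coins. All of these are independent of $G$. To *inspect* a vertex is to reveal the choices of its $D$ slots. We simulate the sampler by inspections, never repeating one.

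First inspect the owners of the chosen slots, and then the rest of $R$. The $G$-edges at any vertex can be found with $n+1$ inspections, so its $G'$-edges can be found with $(\Delta+1)(n+1)$. Its $\tilde G$-edges are determined by a breadth-first search of $G'$ to depth $g$. A query therefore costs at most
$$2\Delta^{g+1}(\Delta+1)(n+1)\le D^{2g}$$
inspections, and both endpoints of every edge read get inspected. Let $v_1,v_2,\dots$ be the inspected vertices. There are at most $K=D^{3g}$ of them.

Call step $t$ *bad* if $G$ has a simple path of length in $(g,2g]$ from $v_t$ to an earlier inspected vertex, with no interior vertex among $v_1,\dots,v_{t-1}$. Condition on the first $t-1$ inspections. They determine $v_t$ and leave all other slots independent. Every edge of such a path except the last has two uninspected endpoints. By (10), step $t$ is bad with conditional probability at most
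$$K\sum_{g<j\le2g}w_j(4D/n)^{j-1}\le KnD^{-7g}.$$
So, with probability at least $1-nD^{-g}$, no step is bad. By (3), with probability at least $1-M^2N^{-3/4}$, the edges $e_k$ are pairwise at distance at least $r>g$. Assume both events.

Suppose $F$ contains a cycle. Its length exceeds $2g$, since $F\subseteq\tilde G$. As its vertices are inspected, they cut it into shorter and shorter segments, and eventually into single edges. Consider the inspection that destroys the last segment longer than $2g$. It leaves two segments of length at most $2g$, one of which is longer than $g$. That step is bad, a contradiction.

Suppose next that $F$ joins two distinct vertices of $R$, and take a shortest such path. Its interior avoids $R$. We claim that its length exceeds $g$. This is clear if its ends belong to different $e_k$. If they belong to the same $e_k$, both have degree at most $\Delta$, so $e_k\in G'$. Adding $e_k$ then gives a cycle of $G'$ containing an edge of $\tilde G$, and such a cycle is longer than $2g$.

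Both ends of the path were inspected before its interior. If its length is at most $2g$, the inspection of the later end was bad. Otherwise, the segment argument again produces a bad step. ∎

### 5.3 Proof of Theorem 2

Consider the set
$$\Omega=\{X:\operatorname{dist}(v(X),R)>r,\ b(X)=\phi(v(X))\}.$$
For $M\le2^{n/16}$, Lemma 8(b) and (7) give $\pi(\Omega)\ge1-o(1)$. Given $(G,\phi,\eta)$ and the data, the output $X$ is independent of the chosen slots. So the error of the sampler, averaged over the instance, is at least $\mathbb E\,\pi(\Omega)-\Pr(X\in\Omega)$.

We show in each case that
$$\Pr(X\in\Omega)\le\tfrac12+o(1).\tag{11}$$
This suffices. The instances that fail the expansion bound or the score error bound have total probability $o(1)$, so some valid instance has error at least $\frac12-o(1)$.

*Case 1.* Lemma 10 gives $\varepsilon_{\rm score}\le\ln^7d/\sqrt d$. Lemma 11 applies because $\exp(d/\ln^{73}d)\le2^g$.

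Condition on $G$, the chosen slots, the auxiliary randomness, the coins, $\phi|_R$ and the $\eta_{e_k}$. The sampler becomes a decision tree that reads the remaining labels. Each leaf specifies a set $F$, the labels on $F$, and an output $X$.

Fix a leaf whose set $F$ satisfies the conclusion of Lemma 11 and whose vertex $v=v(X)$ has $\operatorname{dist}(v,R)>r$. Reaching this leaf is exactly the event that $\ell|_F$ takes the specified values. Each tree of $F$ contains at most one vertex with a fixed sign. So the $\partial\phi(e)$, $e\in F$, are independent uniform signs, and $\ell|_F$ is independent of $\eta|_F$.

If $F$ does not connect $v$ to $R$, then negating $\phi$ on the component of $v$ preserves the leaf. So $\phi(v)$ is uniform given the leaf.

Otherwise, follow the path in $F$ from $R$ to $v$. It expresses $\phi(v)$ as a known sign times a product of more than $r$ of the $\eta_e$. Given the leaf, these still have their original joint law. So $b(X)=\phi(v)$ with probability at most
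$$\tfrac12\big(1+(1-2p)^r\big)=\tfrac12+o(1),$$
because $pr\to\infty$. Summing over leaves and using Lemma 11 proves (11).

*Case 2.* Use (9) with $\tilde G=G$ and $\eta\equiv1$. Lemma 9 still applies. Every edge is now clean, so the proof of Lemma 10 gives $\varepsilon_{\rm score}^2\lesssim L^4\delta=o(d^{-20})$.

The edges read by one query lie in a set of diameter at most $3$. If $3Q\le r$, then $F$ cannot connect $R$ to a vertex at distance greater than $r$. The negation argument above makes the sign of every such vertex uniform given the leaf, which proves (11). ∎
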